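# Minimax risk of a refined tensor power method for Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

Linearly independent means of a spherical Gaussian mixture can be recovered from its first three moments, however much the components overlap. This yields consistent estimators, but it leaves open how accurately the means can be estimated and whether a tensor method reaches that accuracy. This paper determines the minimax risk up to universal constants, for equal weights and known variance. For weak signals the result holds at every sample size. For stronger signals it holds once the sample size is a large multiple of $K^2d$, where $K$ is the number of components and $d$ is the dimension. The optimal risk is attained by following the tensor power method with a round of weighted medians.

The tensor approach originates with Chang [1996] and was developed by Anandkumar et al. [2012, 2014a] and Hsu and Kakade [2013]. Our starting point is the loss bound of Brinda and Chang [n.d., Lem 2.4]. That bound holds up to sign, and it involves eigenvalue gaps, the largest eigenvalue, the entrywise norm of the third moments, and two random denominators. Our risk bound has none of these features. Section 1 defines the estimator, Section 2 bounds its risk, and Section 3 gives the matching lower bound. Proofs are collected afterward.

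## 1 A refined tensor method for Gaussian mixtures

Let $X_1,\dots,X_n$ be independent draws from
$$P_\mu:=\tfrac1K\sum_k N(\mu_k,I_d),\qquad 3\le K\le d,$$
where $\mu$ is the matrix with columns $\mu_1,\dots,\mu_K$. Let $\lambda_1\ge\dots\ge\lambda_K>0$ be the nonzero eigenvalues of $\mu\mu'$.[^1] The *label* of an observation is the unobserved index of its component.

[^1]: For a known variance $\sigma^2$, divide the data by $\sigma$. The signal strength below becomes $\sqrt{\lambda_K}/\sigma$, and squared errors are multiplied by $\sigma^2$.

For a symmetric third-order tensor $G$, let $G_u$ be the matrix obtained by contracting $G$ with $u$. Unmarked norms are Euclidean or operator norms. By a theorem of Banach, $\|G\|$ is the maximum of $|G(u,u,u)|$ over unit vectors. We write $Z$ for a standard normal variable or vector, and $\Phi$ for the standard normal distribution function.

The estimator has an *exhaustive* version and a polynomial-time *fast* version. Both use four batches of $m:=\lfloor n/4\rfloor$ observations, and neither needs any knowledge of the eigenvalues. If a step is undefined, the output is zero.

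**Projection and whitening.** Let $\widehat Q\in\mathbb R^{d\times K}$ hold $K$ leading orthonormal eigenvectors of $\sum_iX_iX_i'$ from the first batch. For later observations put $Y:=\widehat Q'X$. These follow a Gaussian mixture whose means are the columns of $\nu:=\widehat Q'\mu$. From the second batch form the matrix $\widehat\Psi$ and the symmetric tensor $\widehat\Gamma$ given by
$$\widehat\Psi:=\tfrac Km\sum_i(Y_iY_i'-I_K),\qquad \widehat\Gamma(x,x,x):=\tfrac Km\sum_i\left[(x'Y_i)^3-3\|x\|^2x'Y_i\right].$$
They are conditionally unbiased for $\nu\nu'$ and $\sum_k\nu_k^{\otimes3}$. Let $\hat\lambda$ be the smallest eigenvalue of $\widehat\Psi$, and define
$$\widehat W:=\widehat\Psi^{-1/2},\qquad \widehat G(u,u,u):=\widehat\Gamma(\widehat Wu,\widehat Wu,\widehat Wu).$$

**Power iterations.** The power method iterates $u\mapsto\widehat G_uu/\|\widehat G_uu\|$. Call $\widehat G(u,u,u)$ the *value* of $u$. The exhaustive version takes all fixed points of value at least $0.99$.

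The fast version draws $\lceil14K^8\log n\rceil$ standard normal vectors $x$ and starts from both signs of a leading eigenvector of each $\widehat G_x$, an initialization taken from Anandkumar et al. [2014b]. It runs $\lceil3\log n\rceil$ iterations, discards points of value below $0.99$, and runs $\lceil3\log n\rceil$ more. It then keeps a maximal subset whose pairwise distances exceed $1/2$.

Either version proceeds only if it obtains exactly $K$ vectors $\hat u_1,\dots,\hat u_K$.

Ordinarily one would now undo the whitening. We use $\hat u_k$ differently. The functional $y\mapsto\hat u_k'\widehat Wy$ is nearly one at $\nu_k$ and nearly zero at the other means, so it can be turned into a weight that isolates component $k$. A *weighted median* of numbers $U_i$ with weights $\omega_i$, possibly negative, is any minimizer of
$$\theta\mapsto\Big|\sum_i\omega_i\operatorname{sgn}(U_i-\theta)\Big|.$$
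For each $k$, and for each unit vector $v$ in a set specified below, a weighted median $\hat\theta_{k,v}$ will estimate the coordinate of the $k$th mean along $v$.

**Strong signal: $\hat\lambda\ge101$.** For $t\ge0$, define
$$g_t(y):=\frac1{1+(K-1)e^{-ty+t^2/2}}.$$
This is the posterior probability of $N(t,1)$ against $N(0,1)$ when its prior probability is $1/K$. Choose $t^2:=(\hat\lambda-1)\wedge(100+2\log K)$, and remove the constant and linear parts of $g_t$:
$$f(y):=g_t(y)-b_0-b_1y,\qquad b_0:=\mathbb Eg_t(Z),\quad b_1:=\mathbb EZg_t(Z).$$
For a given $k$, let $\beta:=t\widehat Q\widehat W\hat u_k$ and $\gamma:=(1-\|\beta\|^2)^{1/2}$. Since $\|\beta\|^2\le t^2/\hat\lambda$, we have $\gamma^{-2}\le1+t^2$. With a fresh $\xi_i\sim N(0,1)$ for each observation in the fourth batch, put
$$T_i:=\beta'X_i+\gamma\xi_i,\qquad \widetilde X_i:=X_i-\xi_i\beta/\gamma.$$
Given the label, these are jointly normal and uncorrelated, hence independent. Let $\hat\theta_{k,v}$ be a weighted median of the $v'\widetilde X_i$ with weights $f(T_i)$.

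**Weak signal: $\hat\lambda<101$.** With fresh $\xi_i\sim N(0,I_K)$, put $Y_i^\pm:=Y_i\pm\xi_i$. These too are independent given the label. From the third batch form
$$\widehat M(v,\theta):=\tfrac Km\sum_i\operatorname{sgn}(v'Y_i^--\theta)\,\widehat W\big(Y_i^+(Y_i^+)'-2I_K\big)\widehat W.$$
For each $k$ and $v$, let $(\tilde u,\tilde\theta)\in\mathbb R^K\times\mathbb R$ minimize
$$\|\widehat M(v,\theta)u\|^2+\hat\lambda\|u-\hat u_k\|^2.\tag{1}$$
This takes at most $2m+1$ ridge regressions. Define $q_u(y):=(u'\widehat Wy)^2-2\|\widehat Wu\|^2$. On the fourth batch, let $\hat\theta_{k,v}$ be a weighted median of the $v'Y_i^-$ with weights $q_{\tilde u}(Y_i^+)$.

**Assembly.** Split the space into orthogonal subspaces, called *blocks*, as follows.

| | exhaustive | fast |
|---|---|---|
| strong signal, in $\mathbb R^d$ | $\operatorname{span}(\beta)$ and $\beta^\perp$ | $d$ lines, one through $\beta$ |
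| weak signal, in $\mathbb R^K$ | $\mathbb R^K$ | the $K$ coordinate axes |

In each block $S$, let $v$ range over a $\frac12$-net $\mathcal N_S$ of the unit sphere with at most $5^{\dim S}$ points. Choose $x_S\in S$ to minimize $\max_{v\in\mathcal N_S}|v'x_S-\hat\theta_{k,v}|$. The estimate $\hat\mu_k$ is $\sum_Sx_S$ for a strong signal and $\widehat Q\sum_Sx_S$ for a weak one. Every $x\in S$ has $\|x\|\le2\max_{v\in\mathcal N_S}|v'x|$, so for any vector $y$,
$$\Big\|\sum_Sx_S-y\Big\|^2\le16\sum_S\max_{v\in\mathcal N_S}(\hat\theta_{k,v}-v'y)^2.\tag{2}$$

Several of these devices are borrowed. Adding and subtracting noise is data fission [Leiner et al., 2021, Rasines and Young, 2023]. Removing the linear part of $g_t$ is a Neyman orthogonalization, as in Chernozhukov et al. [2018]. Combining medians over directions is familiar from robust mean estimation [Lugosi and Mendelson, 2019].

## 2 Statistical risk of the refined method

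[Hsu and Kakade, 2013, Thm 3] allows unknown weights and variance. It bounds the error relative to the size of the means, once $n$ exceeds a polynomial in $d$, $K$, $\lambda_1/\lambda_K$ and other quantities. Kumar et al. [2026] inherit a factor $d^3$ from that analysis and ask for its improvement. The minimax theory of Doss et al. [2023] needs no separation, but treats $K$ and the size of the means as constants.

Kwon and Caramanis [2020] come within logarithmic factors of the labeled-data risk $Kd/n$ when all pairwise distances are at least a large multiple of $\sqrt{\log K}$. For random means on a sphere, Romanov et al. [2022] locate the noise level at which the labeled-data risk stops being attainable, but do not determine the risk beyond it. We treat all noise levels and all linearly independent means.

Define the parameter class and the loss by
$$\Theta(s):=\{\mu:\lambda_K\ge s^2\},\qquad L(\hat\mu,\mu):=\min_\pi\tfrac1K\sum_k\|\hat\mu_{\pi(k)}-\mu_k\|^2,$$
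where $\pi$ ranges over permutations. With $s_*:=s\wedge1$, the risk will be
$$R(s):=\frac K{n\rho(s)}\left(\frac d{s_*^2}+\frac K{s_*^4}\right),\qquad\text{where }\rho(s):=\mathbb Eg_s(s+Z).$$
The two versions will require sample sizes of order
$$N(s):=\frac{K^2d}{s_*^4}+\frac{K^3}{s_*^6}\qquad\text{and}\qquad N_+(s):=\frac{K^2d}{s_*^4}+\frac{K^4}{s_*^6}.$$
The letters $C$ and $c$ denote positive universal constants, and $\lesssim$ and $\asymp$ hide such constants. They are not optimized.

**Lemma 2.1.** *If $0\le t\le s$, then $1/K=\rho(0)\le\rho(t)\le\rho(s)\le e^{s^2-t^2}\rho(t)$. If $s^2\ge2\log(K-1)$, then $\rho(s)\ge1/2$. For $s>0$, $\rho(s)$ is within a factor of two of*
$$\Phi(-x)+\frac{e^{s^2}}{K-1}\Phi(x-s),\qquad x:=\frac{\log(K-1)}s-\frac s2.$$

In particular,
$$R(s)\asymp\begin{cases}\dfrac{K^2d}{ns^2}+\dfrac{K^3}{ns^4}&\text{if }s\le1,\\[2mm] K^2d\,e^{-s^2}/n&\text{if }1\le s^2\le\frac23\log(K-1),\\[1mm] Kd/n&\text{if }s^2\ge2\log(K-1).\end{cases}$$
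The formula in the lemma covers the remaining range.

We begin with the fixed points. [Brinda and Chang, n.d., Lem 2.4] is stated for all of them, but some restriction is necessary. With exact moments and distinct eigenvalues their bound is zero. Yet the normalized sum of two whitened means is a fixed point, and it unwhitens to $(\mu_1+\mu_2)/\sqrt2$. A threshold on the value removes such points and also settles the sign. The next lemma is a convenient form of known perturbation arguments [Anandkumar et al., 2014a, Mu et al., 2015, Auddy and Yuan, 2020].

**Lemma 2.2.** *Let $u_1,\dots,u_K$ be an orthonormal basis of $\mathbb R^K$, and let $\widehat G$ be symmetric with $\kappa:=\|\widehat G-\sum_ku_k^{\otimes3}\|\le1/200$. Then exactly $K$ fixed points have value at least $0.99$, one within $2\kappa$ of each $u_k$. If also $\kappa\le1/(200\sqrt K)$ and $n\ge1000K$, then with probability at least $1-1/n$ the fast version returns exactly $K$ vectors, one within $2\kappa+1/n$ of each $u_k$.*

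Until Theorem 2.8, and in the corresponding proofs, set $s:=\sqrt{\lambda_K}$. Assume $n\ge C_0N$ for the exhaustive version and $n\ge C_0N_+$ for the fast version, where $C_0$ is a large universal constant chosen last. Define the capped signal strength $r$ by
$$r^2:=s^2\wedge(100+2\log K).$$
Call an event *rare* if its probability is $\lesssim N/(nK)$. Write $\mathbb E[\,\cdot\,;\mathcal E]$ for expectation restricted to an event $\mathcal E$.

The next two lemmas measure the errors of projection and whitening without reference to $\lambda_1$.

**Lemma 2.3.** *Let $\zeta:=\|(I-\widehat Q\widehat Q')\mu\|$. There is an event $\mathcal E_1$, determined by the first batch and its labels, whose complement is rare and on which $\zeta\le s_*/2$. Moreover, $\mathbb E[\zeta^2;\mathcal E_1]\lesssim K^2d/(nr^2)$.*

On $\mathcal E_1$, the smallest eigenvalue $\lambda_\nu$ of $\nu'\nu$ therefore lies in $[s^2-s_*^2/4,\ s^2]$.

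**Lemma 2.4.** *Condition on a first batch in $\mathcal E_1$. There is a function $\varepsilon\ge1/n$ of the second batch with*
$$\|\varepsilon\|_{L^{2K}}\lesssim\frac{\sqrt{K^3/n}}{r^2s_*}$$
*such that the following holds when $\varepsilon\le1/2$. We have $|\hat\lambda/\lambda_\nu-1|\le\varepsilon$. The matrix $B:=\widehat W\nu$ is within $\varepsilon$ of an orthogonal matrix, whose columns $u_k$ satisfy $\|\widehat G-\sum_ku_k^{\otimes3}\|\lesssim\varepsilon$.*

Fix a small universal $c_0$, and let $\mathcal E_2$ be the part of $\mathcal E_1$ on which $(1+r^2)\varepsilon\le c_0$. For the fast version, also require that $\sqrt K\varepsilon\le c_0$ and that the random starts succeed as in Lemma 2.2. On $\mathcal E_2$, after relabeling the $\hat u_k$, the three lemmas give
$$\|B'\hat u_k-e_k\|\lesssim\varepsilon,\qquad (r^2-1)\vee\tfrac12s^2\le\hat\lambda\le(1+\varepsilon)s^2.\tag{3}$$

On this event, the ordinary estimate $\widehat Q\widehat W^{-1}\hat u_k=\widehat Q\nu B^{-1}\hat u_k$ is within $\zeta+C\sqrt{\lambda_1}\,\varepsilon$ of $\mu_k$. This bound is already free of eigenvalue gaps and sign ambiguity. The medians remove $\lambda_1$ as well, and they make the first-stage error enter only at second order. Their analysis uses $z(x):=2\Phi(x)-1$.

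**Lemma 2.5.** *Let $(\omega_i,U_i)$, $i\le m$, be independent copies of a pair with a uniform label in $\{1,\dots,K\}$. Given label $j$, suppose that $\omega_i$ has mean $w_j$ and is independent of $U_i\sim N(\theta_j,\tau^2)$. Define*
$$H(\theta):=\sum_jw_j\,z\Big(\frac{\theta_j-\theta}\tau\Big),\qquad\Delta:=\sup_\theta\Big|\tfrac Km\sum_i\omega_i\operatorname{sgn}(U_i-\theta)-H(\theta)\Big|.$$
*If $w_k>0$ and $\sum_{j\ne k}|w_j|\le w_k/10$, then every weighted median $\hat\theta$ satisfies*
$$\frac{|\hat\theta-\theta_k|}\tau\wedge1\le\frac{5(|H(\theta_k)|+\Delta)}{w_k}.$$

For a strong signal, the weights are chosen so that $\Delta/w_k$ has order $\sqrt{K/(n\rho(s))}$.

**Lemma 2.6.** *Removing a rare event from $\mathcal E_2\cap\{\hat\lambda\ge101\}$ leaves an event $\mathcal E_3$ with $\mathbb E[\|\hat\mu_k-\mu_k\|^2;\mathcal E_3]\lesssim R(s)$ for every $k$.*

For a weak signal, a bias of order $\varepsilon^2$ could still be too large. Step (1) gains a further factor of $s$.

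**Lemma 2.7.** *Removing a rare event from $\mathcal E_2\cap\{\hat\lambda<101\}$ leaves an event $\mathcal E_4$ with $\mathbb E[\|\hat\mu_k-\mu_k\|^2;\mathcal E_4]\lesssim R(s)$ for every $k$.*

These lemmas lead to the main result.[^2]

[^2]: Some truncation of the loss is unavoidable. With positive probability a component goes unobserved, and its mean is unbounded over $\Theta(s)$. Hence every estimator has infinite maximum risk under $L$ itself.

**Theorem 2.8.** *There are universal constants $C_0$ and $C$ with the following property. Let $3\le K\le d$, $s>0$ and $\mu\in\Theta(s)$. Suppose that $n\ge C_0N(s)$ for the exhaustive version, or $n\ge C_0N_+(s)$ for the fast version. Then there is an event $\mathcal E$ of probability at least $1-CN(s)/(nK)$ on which the estimates can be labeled so that*
$$\max_k\mathbb E[\|\hat\mu_k-\mu_k\|^2;\mathcal E]\le CR(s).$$
*Furthermore,*
$$\mathbb E\left[L(\hat\mu,\mu)\wedge s_*^2\right]\le CR(s).$$

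The fast version takes polynomially many operations, counting eigendecompositions and one-dimensional Gaussian integrals as elementary. Its sample requirement has the same order as that of the exhaustive version when $d\ge K^2/s_*^2$.

## 3 A matching lower bound

No estimator improves on $R(s)$ by more than a constant factor.

**Theorem 3.1.** *There is a universal $c>0$ such that for all $3\le K\le d$, $s>0$ and $n\ge1$, every estimator, randomized or not, satisfies*
$$\sup_{\mu\in\Theta(s)}\mathbb P\left\{L(\hat\mu,\mu)\ge c\,(R(s)\wedge s_*^2)\right\}\ge\tfrac14.$$

**Corollary 3.2.** *If $s\le1$ and $n$ is arbitrary, or if $s>1$ and $n\ge2C_0K^2d$, then*
$$\inf_{\hat\mu}\sup_{\mu\in\Theta(s)}\mathbb E\left[L(\hat\mu,\mu)\wedge s_*^2\right]\asymp R(s)\wedge s_*^2.$$

Thus for $s\le1$, both the risk and the sample requirement of the exhaustive version are optimal in $K$, $d$ and $s$. We do not determine the minimax risk for large $s$ and $n\ll K^2d$. Nor do we claim that the term $K^4/s_*^6$ is necessary for polynomial time.

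## Proofs

Three general lemmas come first.

**Lemma 3.3.**

*(a) If $h$ is uniform on $\{1,\dots,K\}$ and $a\in\mathbb R^K$ has $\|a\|^2\lesssim\log K$, then $\|a_h\|_{L^q}\lesssim\sqrt q$ for all $q\ge2$.*

*(b) If $\xi_1,\dots,\xi_m$ are i.i.d. with $\|\xi_1\|_{L^q}\lesssim q^{3/2}$ for all $q\ge2$, then $\|\sum_i(\xi_i-\mathbb E\xi_i)\|_{L^p}\lesssim\sqrt{mp}$ for $2\le p\le\sqrt m$.*

*(c) In the setting of Lemma 2.5, with no condition on the $w_j$, we have $\|\Delta\|_{L^p}\lesssim\frac Km\|\sum_i\eta_i\omega_i\|_{L^p}$ for $p\ge2$. Here the $\eta_i$ are independent random signs.*

*Proof.* (a) Take $C$ with $\|a\|^2\le C\log K$. Convexity gives $e^{a_j^2/C}\le1+Ka_j^2/\|a\|^2$, so $\mathbb Ee^{a_h^2/C}\le2$.

(b) By symmetrization we may take the $\xi_i$ symmetric. [Latała, 1997, Cor 2] bounds the norm by a constant times
$$\sup_{2\le q\le p}\frac pq\Big(\frac mp\Big)^{1/q}\|\xi_1\|_{L^q}\lesssim\sup_{2\le q\le p}p\sqrt q\,\Big(\frac mp\Big)^{1/q}.$$
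The last expression is log-convex in $1/q$, so it is largest at an endpoint. At $q=2$ it equals $\sqrt{2mp}$. At $q=p$ it is at most $p^{1/p}\sqrt{mp}$, because $m/p\ge p$.

(c) Symmetrize, condition on the pairs, and sort them by $U_i$. Each $\sum_i\eta_i\omega_i\operatorname{sgn}(U_i-\theta)$ is the total of the $\eta_i\omega_i$ minus two partial sums. Apply Doob's maximal inequality. □

The next lemma is a form of Fano's inequality.

**Lemma 3.4.** *Let $\mathcal S$ contain at least nine tenths of $\{-1,1\}^M$, where $M\ge1$. Suppose that $L(\mu^\eta,\mu^{\tilde\eta})$ is at least $a$ times the Hamming distance for all $\eta,\tilde\eta\in\mathcal S$. Suppose also that, for some distribution $P_0$, the average of $\chi^2(P_{\mu^\eta}\|P_0)$ over $\mathcal S$ is at most $c_1M/n$, where $c_1$ is a small universal constant. Then every estimator has $L(\hat\mu,\mu^\eta)\ge aM/16$ with probability at least $1/4$ for some $\eta\in\mathcal S$.*

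*Proof.* Draw $\eta$ uniformly from $\mathcal S$, and call $L(\hat\mu,\mu^\eta)<aM/16$ a success. Since $\sqrt L$ obeys the triangle inequality, the successful $\eta$ for a fixed $\hat\mu$ lie in a Hamming ball of radius less than $M/4$. If the data came from $P_0$ independently of $\eta$, symmetry and Hoeffding's inequality would bound the probability of success by $p:=\frac{10}9(\frac12\wedge e^{-M/8})$.

The Kullback–Leibler divergence of the actual joint law from this independent one is at most $c_1M$. A success probability of at least $3/4$ would make it at least
$$\tfrac34\log\frac3{4p}+\tfrac14\log\frac1{4(1-p)}.$$
This is positive for every $M$ and grows linearly, so it exceeds $c_1M$ when $c_1$ is small. □

**Lemma 3.5.** *Let $\ell\ge2$ and $0<s^2\le2\log\ell$. For independent standard normal $Z_j$, the average $V:=\frac1\ell\sum_{j\le\ell}e^{sZ_j-s^2/2}$ satisfies $\mathbb EV^{-2}\lesssim1$.*

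*Proof.* Let $A:=e^{sZ-s^2/2}$ and $y\ge0$. Markov's inequality for $\exp(-e^yV)$ gives
$$\mathbb P\{V\le e^{-y}\}\le\exp\big(1-\ell\,\mathbb E[1-\exp(-e^yA/\ell)]\big).$$
Using $1-e^{-x}\ge x/2$ on $[0,1]$ and then a change of measure,
$$\ell\,\mathbb E[1-\exp(-e^yA/\ell)]\ge\tfrac12e^y\,\mathbb E[A;A\le\ell e^{-y}]=\tfrac12e^y\,\mathbb P\{sZ+s^2/2\le\log\ell-y\}\ge\tfrac12e^y\Phi(-y/s).$$
Since $\Phi(-x)\gtrsim e^{-3x^2/4}$, this is at least $ce^{y/4}$ when $y\le s^2$.

For $y>s^2$, use $\log V\ge s\bar Z-s^2/2$, where $\bar Z$ is the average of the $Z_j$. As $s^2\le\ell$, this gives $\mathbb P\{V\le e^{-y}\}\le e^{-y^2/8}$. Both tail bounds are integrable against $e^{2y}$. □

*Proof of Lemma 2.1.* Write $\rho(s)=\mathbb E\psi(sZ+s^2/2)$ with $\psi(y):=1/(1+(K-1)e^{-y})$. Gaussian integration by parts gives
$$\rho'(s)=s\,\mathbb E[\psi'+\psi'']=2s\,\mathbb E[\psi(1-\psi)^2]\in[0,2s\rho(s)],$$
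which proves the first claim. The second holds because $\psi-\frac12$ is increasing and is odd about $\log(K-1)$. Finally, $\psi(y)$ is within a factor of two of $1\wedge\frac{e^y}{K-1}$, whose expectation is the displayed formula. □

*Proof of Lemma 2.2.* Let $G:=\sum_ku_k^{\otimes3}$, and let $D_k$ be the cap of unit vectors within $1/5$ of $u_k$. For $u,v\in D_k$, the coordinates of $G_uu-G_vv$ are $(u_j'u)^2-(u_j'v)^2$, and they sum to zero. Bounding the sum of their absolute values over $j\ne k$ by Cauchy–Schwarz gives
$$\|G_uu-G_vv\|\le\sqrt2\,\|u-v\|\,(\|u-u_k\|+\|v-u_k\|).$$
In particular, $\|\widehat G_uu-u_k\|\le\sqrt2\|u-u_k\|^2+\kappa<0.07$. Normalization is $(1/0.93)$-Lipschitz on vectors of norm at least $0.93$. The power map therefore sends $D_k$ into itself with Lipschitz constant at most $(0.4\sqrt2+2\kappa)/0.93<2/3$.

Its unique fixed point in $D_k$ lies at a distance $x$ from $u_k$ with $0.93x\le\sqrt2x/5+\kappa$, so $x\le2\kappa$. The value there is $\|\widehat G_uu\|\ge1-4\sqrt2\kappa^2-\kappa>0.994$. Conversely, a unit vector of value at least $0.99$ has $\max_ju_j'u\ge\sum_j(u_j'u)^3\ge0.985$, so it lies in some $D_k$.

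For the fast version, put $y:=2\sqrt{\log K}$. Call a draw $x$ good for $k$ if
$$x'u_k\in[y+1,y+2],\qquad\max_{j\ne k}x'u_j\le y,\qquad\sum_{j\ne k}(x'u_j)^2\le4K.$$
This has probability at least $(2\pi)^{-1/2}e^{-(y+2)^2/2}(1-\frac13-\frac14)\ge K^{-8}/7$. Hence every $k$ receives a good draw, except with probability at most $K/n^2$.

For a good draw, $\|x\|^2\le10K$, and $G_x$ has leading eigenvector $u_k$ with gap at least one. By [Yu et al., 2015, Cor 1], one sign of the leading eigenvector of $\widehat G_x$ is within $2^{3/2}\kappa\|x\|<1/5$ of $u_k$. The first round of iterations brings it within $1/n$ of the fixed point, so it passes the value test. Every point that passes is in some cap and ends within $1/n$ of that cap's fixed point. Distinct caps are more than one apart, so exactly one point per cap is kept. □

We will repeatedly use the following consequence of Markov's inequality, often conditionally on earlier batches:
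$$\text{if }\|\xi\|_{L^{2K}}\lesssim\sqrt{N/n},\text{ then }\{|\xi|>c\}\text{ is rare.}\tag{4}$$
Indeed, for large $C_0$ the probability is at most $(CN/n)^K\le2^{1-K}CN/n$. For the fast version, (4) also holds with $N_+$ in the hypothesis, since $N_+\le KN$ and $K2^{-K}\lesssim1/K$. We also use that a maximum of $e^{O(p)}$ variables has $L^p$ norm at most a constant times the largest individual norm.

*Proof of Lemma 2.3.* Let $D$ be the diagonal matrix of label counts in the first batch. All counts are at least $m/(2K)$, except with probability at most $Ke^{-m/(8K)}\le8K^2/m$, so the exception is rare. Condition on such labels.

The $d\times m$ data matrix is $\mathbf X=\mu D^{1/2}A'+\mathbf Z$. Here the orthonormal columns of $A$ are the normalized label indicators, and $\mathbf Z$ has standard normal entries. With $F:=\mathbf XA=\mu D^{1/2}+\mathbf ZA$,
$$\mathbf X\mathbf X'=FF'+(m-K)I+E,\qquad E:=\mathbf Z(I-AA')\mathbf Z'-(m-K)I.$$
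The matrix $\mathbf ZA$ has standard normal entries, and $E$ is a centered Wishart matrix. Since $m\ge d\ge K$, their operator norms have $L^{2K}$ norms $\lesssim\sqrt d$ and $\lesssim\sqrt{md}$, respectively [Vershynin, 2018, Thms 4.4.5 and 4.6.1]. By (4), off a rare event the $K$th singular value of $F$ is at least $r\sqrt{m/(8K)}$.

Let $\Pi:=I-\widehat Q\widehat Q'$. By Weyl's inequality, the eigenvalues of $FF'+E$ beyond the $K$th lie in $[-\|E\|,\|E\|]$. Thus $\|\Pi FF'\|\le2\|E\|$, and
$$\zeta\le\sqrt{2K/m}\,(\|\Pi F\|+\|\mathbf ZA\|)\lesssim\frac{K\|E\|}{mr}+\sqrt{K/m}\,\|\mathbf ZA\|.$$
As $r^2\lesssim K$, the right side has $L^{2K}$ norm $\lesssim K\sqrt{d/n}/r$. By (4), it exceeds $s_*/2$ only on a rare event. □

*Proof of Lemma 2.4.* For $x\in\mathbb R^K$ put $y:=(\nu')^{-1}x$. Define a symmetric matrix $E_2$ and a symmetric tensor $E_3$ by
$$x'E_2x:=y'\widehat\Psi y-\|x\|^2,\qquad E_3(x,x,x):=\widehat\Gamma(y,y,y)-\sum_kx_k^3.$$
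Set $\varepsilon:=\|E_2\|+\|E_3\|+1/n$.

For unit $x$ we have $r\|y\|\le2$ and $ry'Y=rx_h+ry'Z$, where $h$ is the label. Lemma 3.3(a) gives $\|ry'Y\|_{L^q}\lesssim\sqrt q$. By Lemma 3.3(b), the two forms at $x$ have $L^{2K}$ norms $\lesssim r^{-2}\sqrt{K^3/n}$ and $\lesssim r^{-3}\sqrt{K^3/n}$. Each operator norm is at most twice the largest absolute value of its form on a $\frac16$-net with at most $13^K$ points. This proves the moment bound.

Now $\widehat\Psi=\nu(I+E_2)\nu'$, which gives the claim about $\hat\lambda$. It also shows that $O:=B(I+E_2)^{1/2}$ is orthogonal, and $\|B-O\|=\|(I+E_2)^{-1/2}-I\|\le\varepsilon$. The last claim follows from
$$\widehat G(u,u,u)=\sum_k(B'u)_k^3+E_3(B'u,B'u,B'u).\qquad\square$$

*Proof of Lemma 2.5.* The definition of $\hat\theta$ gives $|H(\hat\theta)|\le|H(\theta_k)|+2\Delta$. Put $x:=(\hat\theta-\theta_k)/\tau$. We have $|z(x)|\ge0.68(|x|\wedge1)$, while $|z(y-x)-z(y)|\le2(|x|\wedge1)$ for all $y$. Therefore
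$$0.48\,w_k(|x|\wedge1)\le|H(\hat\theta)-H(\theta_k)|\le2(|H(\theta_k)|+\Delta).\qquad\square$$

*Proof of Lemma 2.6.* Condition on the first two batches and any random starts, within $\mathcal E_2\cap\{\hat\lambda\ge101\}$. By (3), $r^2-2\le t^2\le r^2$, so $s\ge t\ge10$. Write $g:=g_t$ and $\rho:=\rho(t)$. Lemma 2.1 gives $\rho\gtrsim\rho(r)\gtrsim\rho(s)$.

*The weight function.* Since $g$ is a posterior probability,
$$\rho+(K-1)b_0=1,\qquad\mathbb Eg(t+Z)^2+(K-1)\mathbb Eg(Z)^2=\rho.\tag{5}$$
The variable $f(Z)$ is orthogonal to $1$ and $Z$, so
$$b_0^2+b_1^2+\mathbb Ef(Z)^2=\mathbb Eg(Z)^2\le\rho/(K-1).\tag{6}$$
We have $0\le g'\le tg$, so $b_1=\mathbb Eg'(Z)\in[0,tb_0]$. The inequality $g(y)\le e^{ty/2-t^2/4}$ and (5) give $b_0\le e^{-t^2/8}\wedge\frac1{K-1}$. Also $\rho\ge g(t)/2\ge\frac14\big(1\wedge\frac{e^{t^2/2}}{K-1}\big)$. Together these yield $b_0\le4e^{-t^2/8}\rho$.

*The bias.* Fix $k$. Given label $j$, we have $T_i\sim N(\alpha_j,1)$ with $\alpha:=tB'\hat u_k$. By (3), $t\|\alpha-te_k\|\le1$ when $c_0$ is small. Shifting the argument of $g$ by at most $1/t$ changes its value by a factor of at most $e$. Using (5) and $t\ge10$, we get
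$$\mathbb Eg(T_i)^2\le e^2\rho/K,\qquad w_k\ge\rho/e-(1+2t^2)b_0\ge\rho/3.\tag{7}$$
For $j\ne k$, orthogonality gives
$$w_j=\mathbb E\big[f(Z)\big(e^{\alpha_jZ-\alpha_j^2/2}-1-\alpha_jZ\big)\big].$$
The second factor has second moment $e^{\alpha_j^2}-1-\alpha_j^2\le\alpha_j^4$. By Cauchy–Schwarz, (6) and (7),
$$\frac{|H(\theta_k)|}{w_k}\le\frac{\sum_{j\ne k}|w_j|}{w_k}\lesssim\frac{t^2\varepsilon^2}{\sqrt{K\rho}}\le c_0^2.\tag{8}$$
So Lemma 2.5 applies in every direction $v$, with $\theta_j=v'\mu_j$. Here $\tau=1$ for $v\perp\beta$, and $\tau^2=\gamma^{-2}\le1+t^2$ for $v$ parallel to $\beta$.

*The noise.* Let $2\le p\le2d$. Since $0\le g\le1$, Bernstein's inequality and (7) give
$$\Big\|\sum_i\eta_ig(T_i)\Big\|_{L^p}\lesssim\sqrt{pm\rho/K}+p\lesssim\sqrt{pm\rho/K}.$$
The last step uses $m\rho/K\ge m/K^2\ge2d$. By Lemma 3.3(a) and (6), the variables $\eta_i(b_0+b_1T_i)$ are centered and sub-Gaussian at scale $C\sqrt{\rho/K}$, so their sum obeys the same bound. Writing $\Delta_{k,v}$ for the deviation in Lemma 2.5, Lemma 3.3(c) gives
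$$\|\Delta_{k,v}/w_k\|_{L^p}\lesssim\sqrt{pK/(n\rho)}.\tag{9}$$
There are at most $K5^d$ pairs $(k,v)$. Take $p=2d$, and use $\rho\ge1/K$, (4) and (8). Off a rare event, the right side in Lemma 2.5 is then below one for all pairs. Let $\mathcal E_3$ exclude that event.

*The total error.* Let $\ell$ be the number of blocks. Apply (2), using (9) with $p=2\dim S$ in block $S$. The conditional expectation of $\|\hat\mu_k-\mu_k\|^2$ restricted to $\mathcal E_3$ is at most a constant times
$$\frac{K(d+t^2)}{n\rho}+\frac{(\ell+t^2)t^4\varepsilon^4}{K\rho}.$$
We have $t^2\le r^2\lesssim d$, and $\mathbb E[\varepsilon^4;\mathcal E_1]\lesssim K^6/(n^2r^8)$ by Lemma 2.4. Averaging gives a constant times
$$\frac{Kd}{n\rho(s)}\Big(1+\frac{\ell K^4}{nd}\Big).$$
The factor in parentheses is bounded when $\ell=2$ and $n\ge K^3$, and also when $\ell=d$ and $n\ge K^4$. □

*Proof of Lemma 2.7.* Condition as before, now within $\mathcal E_2\cap\{\hat\lambda<101\}$. By (3), $r^2<102<100+2\log K$. Hence $r=s\asymp s_*$, $\hat\lambda\asymp s^2$ and $\rho(s)\asymp1/K$. Both $B$ and $B^{-1}$ have norm at most two.

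*The noise.* Fix $u$ with $\|u\|\le2$. Given label $j$, the weight $q_u(Y^+)$ has mean $(B'u)_j^2$. Lemma 3.3(a) and $s\|\widehat W\|\lesssim1$ give $\|s^2q_u(Y^+)\|_{L^p}\lesssim p$ for all $p\ge2$. By Lemma 3.3(b) and (c), the deviation $\Delta$ for the pairs $(q_u(Y_i^+),v'Y_i^-)$ satisfies
$$\|\Delta\|_{L^p}\lesssim\frac K{s^2}\sqrt{p/n},\qquad2\le p\le2K.\tag{10}$$
The expectation of $\widehat M(v,\theta)$ is
$$M(v,\theta):=B\operatorname{diag}(z_j(\theta))B',\qquad z_j(\theta):=z\big((v'\nu_j-\theta)/\sqrt2\big).$$
Let $\varepsilon_1:=s^{-1}\max_v\sup_\theta\|\widehat M(v,\theta)-M(v,\theta)\|$. Apply (10) on the third batch, with $u$ in a $\frac14$-net of at most $9^K$ points and with at most $5^K$ directions $v$. This gives $\|\varepsilon_1\|_{L^{2K}}\lesssim s^{-3}\sqrt{K^3/n}$. By (4), $\varepsilon_1\le c_0$ off a rare event. Condition on such a third batch, and put $\bar\varepsilon:=\varepsilon+\varepsilon_1$.

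*The bias.* Fix $k$ and $v$. Let $u^\circ:=(B')^{-1}e_k$ and $\theta_k:=v'\nu_k$. Then $M(v,\theta_k)u^\circ=0$ and $\|u^\circ-\hat u_k\|\lesssim\varepsilon$, so the minimum of (1) is $\lesssim s^2\bar\varepsilon^2$. It follows that $\|\tilde u-\hat u_k\|\lesssim\bar\varepsilon$, that $\|\tilde u\|\le2$, and that $\|M(v,\tilde\theta)\tilde u\|\lesssim s\bar\varepsilon$. In terms of $a:=B'\tilde u$,
$$\|a-e_k\|\lesssim\bar\varepsilon,\qquad\sum_ja_j^2z_j(\tilde\theta)^2\lesssim s^2\bar\varepsilon^2.$$
For small $c_0$, the term $j=k$ forces $|\tilde\theta-\theta_k|\lesssim s\bar\varepsilon$. Because $z$ is Lipschitz, the second bound then holds with $\theta_k$ in place of $\tilde\theta$.

On the fourth batch, Lemma 2.5 applies with $w_j=a_j^2$, $w_k\ge1/2$ and $\tau=\sqrt2$. Since $z_k(\theta_k)=0$, Cauchy–Schwarz gives
$$|H(\theta_k)|\le\Big(\sum_{j\ne k}a_j^2\Big)^{1/2}\Big(\sum_ja_j^2z_j(\theta_k)^2\Big)^{1/2}\lesssim s\bar\varepsilon^2.$$

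*The total error.* By (10) with $p=2K$ and by (4), off a rare event the right side in Lemma 2.5 is below one for all of the at most $K5^K$ pairs $(k,v)$. Let $\mathcal E_4$ exclude this event and $\{\varepsilon_1>c_0\}$.

Apply (2) with $y=\nu_k$, using (10) with $p=2\dim S$ in each of the $\ell$ blocks. The part of $\mu_k$ orthogonal to the range of $\widehat Q$ has norm at most $\zeta$. Lemma 2.3 and the moment bounds on $\varepsilon$ and $\varepsilon_1$ now give
$$\mathbb E[\|\hat\mu_k-\mu_k\|^2;\mathcal E_4]\lesssim\frac{K^2d}{ns^2}+\frac{K^3}{ns^4}+\ell s^2\Big(\frac{K^3}{ns^6}\Big)^2.$$
The last term is at most the middle one when $n\ge\ell K^3/s^6$. This holds in both versions, since $\ell$ is $1$ or $K$, respectively. □

*Proof of Theorem 2.8.* First take $s=\sqrt{\lambda_K}$. By Lemma 2.4, the conditional $L^{2K}$ norms of $(1+r^2)\varepsilon$ and $\sqrt K\varepsilon$ are $\lesssim\sqrt{N/n}$ and $\lesssim\sqrt{N_+/n}$, respectively. By (4) and Lemmas 2.2 and 2.3, the complement of $\mathcal E_2$ is rare. Lemmas 2.6 and 2.7 give the first assertion with $\mathcal E:=\mathcal E_3\cup\mathcal E_4$. It extends to all $s\le\sqrt{\lambda_K}$ because $N$, $N_+$ and $R$ are nonincreasing.

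The complement of $\mathcal E$ contributes at most $Cs_*^2N(s)/(nK)=C\rho(s)R(s)\le CR(s)$ to the truncated risk. □

*Proof of Theorem 3.1.* Let $J$ be the $d\times K$ matrix with columns $e_1,\dots,e_K$. We apply Lemma 3.4 to three families. Each moves the columns of a multiple of $J$ by at most a quarter of their length. Within a family the identity is therefore an optimal matching, and $L$ is the squared Frobenius distance divided by $K$. Let $\phi_x$ be the $N(x,I_d)$ density, and let $c_2$ be a sufficiently small universal constant.

*The case $s\ge1$.* Take $P_0:=P_{sJ}$, with density $p_0$, and
$$\mu^\eta:=sJ+\tau A,\qquad\tau^2:=c_2\Big(\frac K{n\rho(s)}\wedge\frac1d\Big).$$
Here the top $K\times K$ block of $A$ is antisymmetric, and the free entries of $A$ are the signs $\eta$. There are $M\ge Kd/3$ of them, and $\mathcal S$ is the whole cube. Antisymmetry gives $(\mu^\eta)'\mu^\eta=s^2I+\tau^2A'A$, so $\mu^\eta\in\Theta(s)$.

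Let $v_k:=\tau Ae_k$ and $D_k:=(\phi_{se_k+v_k}-\phi_{se_k})/K$. With $\|D\|_0^2:=\int D^2/p_0$, the $\chi^2$ divergence is $\|\sum_kD_k\|_0^2$. Expand each $D_k$ in the orthonormal basis of products of signs. Every sign affects at most two columns, so each nonconstant product appears in at most two of the $D_k$. Hence
$$\mathbb E_\eta\chi^2\le2\sum_k\mathbb E_\eta\|D_k\|_0^2+\Big\|\sum_k\mathbb E_\eta D_k\Big\|_0^2.\tag{11}$$
By Cauchy–Schwarz, the last term is at most
$$\sum_k\int\frac{(\mathbb E_\eta D_k)^2}{\phi_{se_k}/K}=\cosh(\tau^2)^{d-1}-1\lesssim d\tau^4\le d\tau^2\rho(s),$$
where we used $\tau^2\le1/d\le\rho(s)$.

For the other terms, let $\pi_k:=\phi_{se_k}/(Kp_0)$. Then
$$K\|D_k\|_0^2=\mathbb E\Big[\pi_k(se_k+Z)\big(e^{v_k'Z-\|v_k\|^2/2}-1\big)^2\Big].$$
The squared factor has $L^2$ norm $\lesssim\|v_k\|^2\le d\tau^2$, and it does not involve $Z_k$. If $s^2\ge2\log(K-1)$, use $\pi_k\le1\le2\rho(s)$. Otherwise use Lemma 3.5 and Cauchy–Schwarz together with
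$$\pi_k(se_k+Z)\le g_s(s+Z_k)(1+V^{-1}),\qquad V:=\tfrac1{K-1}\sum_{j\ne k}e^{sZ_j-s^2/2}.$$
The factor $g_s(s+Z_k)$ has mean $\rho(s)$ and is independent of the rest. In both cases $K\|D_k\|_0^2\lesssim d\tau^2\rho(s)$.

Thus (11) is $\lesssim d\tau^2\rho(s)\lesssim c_2M/n$. Lemma 3.4 with $a=4\tau^2/K$ gives a loss of order $d\tau^2\asymp R(s)\wedge1$.

*The case $s\le1$.* We compare moments, as in Wu and Yang [2020] and Doss et al. [2023]. Let $\mathbf 1\in\mathbb R^K$ be the vector of ones. Take $P_0:=P_{2sJ}$, and consider
$$\mu=2s(J+E),\qquad\|E\|\le\tfrac14,\quad E\mathbf 1=0,\quad(J\mathbf 1)'E=0.$$
Then $\mu\in\Theta(s)$, and the two mixtures have the same mean. Translate that mean to zero. For both mixtures, this projects the component means onto $(J\mathbf 1)^\perp$.

After translation, Jensen's inequality gives $p_0\ge e^{-2s^2}\phi_0$. Expanding $\int\phi_x\phi_y/\phi_0=e^{x'y}$ in powers, and noting that projection cannot increase Frobenius norms, we obtain
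$$\chi^2(P_\mu\|P_0)\le e^2\sum_{l\ge2}\frac{(2s)^{2l}}{l!\,K^2}\Big\|\sum_k\big[((J+E)e_k)^{\otimes l}-(Je_k)^{\otimes l}\big]\Big\|_F^2.$$
For $l\ge2$, applying $E$ in one position of $\sum_ke_k^{\otimes l}$ gives a tensor of Frobenius norm $\|E\|_F$. By telescoping, the $l$th norm above is at most $l(5/4)^{l-1}\|E\|_F$. Therefore
$$\chi^2\lesssim s^4\|E\|_F^2/K^2,\qquad\text{and}\qquad\chi^2\lesssim s^6\|E\|_F^2/K^2\ \text{ if }\mu\mu'=4s^2JJ'.\tag{12}$$

Let the columns of $O_1$ and $O_2$ be orthonormal bases of $(J\mathbf 1)^\perp\subset\mathbb R^d$ and $\mathbf 1^\perp\subset\mathbb R^K$. A random sign matrix, rectangular or antisymmetric, has expected norm at most a constant times the square root of its larger dimension [Vershynin, 2018, Thm 4.4.5]. So each norm restriction below retains nine tenths of the cube when $C$ is large.

First take
$$E:=\tau O_1AO_2',\qquad\tau^2:=c_2\Big(\frac{K^2}{ns^4}\wedge\frac1d\Big),$$
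where $A$ is a $(d-1)\times(K-1)$ sign matrix with $\|A\|\le C\sqrt d$. Then $M\asymp Kd$, and (12) gives $\chi^2\lesssim c_2M/n$. Lemma 3.4 with $a\asymp s^2\tau^2/K$ gives a loss of order $\frac{K^2d}{ns^2}\wedge s^2$.

Next take
$$E:=J\big(\exp(\tau O_2AO_2')-I\big),\qquad\tau^2:=c_2\Big(\frac{K^2}{ns^6}\wedge\frac1K\Big),$$
where $A$ is an antisymmetric $(K-1)\times(K-1)$ sign matrix with $\|A\|\le C\sqrt K$. Now $M=\binom{K-1}2\asymp K^2$, because $K\ge3$. The exponential is orthogonal and fixes $\mathbf 1$, so $\mu\mu'=4s^2JJ'$.

For small $c_2$ the exponent has norm at most $1/5$. On such matrices, the power series shows that $F\mapsto e^F-F$ is $(e^{1/5}-1)$-Lipschitz in Frobenius norm. The exponential therefore preserves Frobenius distances up to constant factors. The second part of (12) gives $\chi^2\lesssim c_2M/n$, and Lemma 3.4 with $a\asymp s^2\tau^2/K$ gives a loss of order $\frac{K^3}{ns^4}\wedge s^2$.

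Since $\rho(s)\asymp1/K$, the larger of the last two bounds has order $R(s)\wedge s^2$. □

*Proof of Corollary 3.2.* The lower bound is Theorem 3.1. The truncated risk never exceeds $s_*^2$, and Theorem 2.8 bounds it by $CR(s)$ when $n\ge C_0N(s)$. This covers $s>1$, where $N(s)\le2K^2d$. If $s\le1$ and $n<C_0N(s)$, then $R(s)=s^2N(s)/(nK\rho(s))\gtrsim s^2$, so the trivial bound suffices. □

## References

A. Anandkumar, D. Hsu, and S. M. Kakade. A method of moments for mixture models and hidden Markov models. In *Conference on Learning Theory*, 2012.

A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15:2773–2832, 2014a.

A. Anandkumar, R. Ge, and M. Janzamin. Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. arXiv:1402.5180, 2014b.

A. Auddy and M. Yuan. Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024, 2020.

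W. D. Brinda and J. T. Chang. Performance of the tensor power method for Gaussian mixtures. Manuscript, n.d.

J. T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Mathematical Biosciences*, 137(1):51–73, 1996.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1), 2018.

N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51(1), 2023.

D. Hsu and S. M. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. In *Innovations in Theoretical Computer Science*, pages 11–20, 2013.

S. Kumar, P. Sarkar, K. Tian, and Y. Zhu. Posterior sampling in Gaussian mixture models beyond the clusterability threshold. arXiv:2612.29319, 2026.

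J. Kwon and C. Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. In *Conference on Learning Theory*, 2020.

R. Latała. Estimation of moments of sums of independent real random variables. *Annals of Probability*, 25(3):1502–1513, 1997.

J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079, 2021.

G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*, 19(5), 2019.

C. Mu, D. Hsu, and D. Goldfarb. Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors. *SIAM Journal on Matrix Analysis and Applications*, 36(4), 2015.

D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 110(3), 2023.

E. Romanov, T. Bendory, and O. Ordentlich. On the role of channel capacity in learning Gaussian mixture models. In *Conference on Learning Theory*, 2022.

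R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48(4), 2020.

Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2):315–323, 2015.
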